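# Revision by Conditionals: Three Logics of Least Change

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chandler and Booth revise by a conditional in two steps. One first revises by the material conditional. One then moves to the closest total preorder that accepts the conditional and retains the ordering of the non-falsifying worlds. Their main theorem says that this preorder is unique. We determine how far the theorem extends when Rational Monotony is weakened. Consider the nonempty classes of finite, consistency-preserving preferential relations that are closed under substitution, and ask that every prior have a unique closest posterior in the class, however individual changes are weighted. Exactly three classes qualify: the rational relations, all preferential relations, and one intermediate class, the 'nested' relations. In each case the posterior has a closed form. When the second step is iterated from a total preorder over explicitly listed worlds, inference takes polynomial time in the rational and nested cases. In the preferential case it is PSPACE-complete, and the result can require exponentially many conditionals to axiomatise.

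## 1 Introduction

Chandler and Booth (2020) obtain revision by a conditional $A\Rightarrow B$ from revision by the material conditional $A\supset B$, followed by a minimal repair. Their method leaves open how revision by factual sentences is iterated. It does assume that conditional beliefs are represented by a total preorder (TPO), and hence obey Rational Monotony. That rule is contested, and weaker ones are available (Kraus, Lehmann and Magidor 1990; Booth and Varzinczak 2021). This raises two questions:

- (A) In which logics of conditional belief is the minimal repair still uniquely determined?
- (B) What does it cost to compute it there?

The familiar weakenings of TPOs are discouraging. For semiorders, interval orders and partial orders, uniqueness already fails on four worlds. Yet it returns if one weakens the logic all the way to System P. It also holds in one logic that lies strictly between System P and Disjunctive Rationality. Our main result is that there are no other cases. Here 'logic' means a substitution-closed class of finite, consistency-preserving preferential relations, and uniqueness is required under every positive weighting of the changes.

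We proceed as follows. Section 2 sets out a representation of preferential conditional beliefs and defines logics. Subsection 3.1 formulates the least-change property, and Subsection 3.2 establishes it for three logics. Subsection 3.3 shows that every other logic lacks it, which answers (A). Subsection 3.4 addresses (B). Section 4 discusses earlier work and Section 5 lists what remains open. All proofs are in the appendix.

## 2 Preferential revision

Let $W$ be a finite nonempty set of worlds. We identify sentences with their sets of models. An agent's conditional beliefs are given by a function $c$ that selects the most plausible members of each set. She accepts $A\Rightarrow B$ iff $c(A)\subseteq B$, and she believes $A$ iff $c(W)\subseteq A$.

The consistency-preserving relations of System P correspond one-to-one to the functions $c$ with the following properties (Kraus, Lehmann and Magidor 1990; Lehmann 2001):

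- $c(X)\subseteq X$, and $c(X)\neq\varnothing$ if $X\neq\varnothing$;
- if $X\subseteq Y$, then $c(Y)\cap X\subseteq c(X)$;
- if $c(Y)\subseteq X\subseteq Y$, then $c(X)=c(Y)$.

It is more convenient to record which worlds each set *dominates*.

**Definition 1.** A *structure* on $W$ is a map $D:2^W\to2^W$ such that

- (D0) $D(\varnothing)=\varnothing$;
- (D1) if $X\subseteq Y$, then $D(X)\subseteq D(Y)$;
- (D2) $D(X)=D(X\setminus D(X))$.

We put $\mathrm{cl}_D(X)=X\cup D(X)$, dropping the subscript when it is clear. We write $D\subseteq E$ when $D(X)\subseteq E(X)$ for all $X$.

**Proposition 1.** *The equations $D(X)=\{y: y\notin c(X\cup\{y\})\}$ and $c_D(X)=X\setminus D(X)$ define mutually inverse maps between the functions $c$ above and structures.*

We identify a strict partial order $\prec$ with the structure $D(X)=\{y: x\prec y\text{ for some }x\in X\}$. Not every structure has this form, since a set may dominate a world that none of its members dominates alone. The *rational* structures, given by TPOs, correspond to Rational Monotony (Lehmann and Magidor 1992). Interval orders correspond to Disjunctive Rationality (Freund 1993; Booth and Varzinczak 2021).

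Whether an agent obeys a logic should not depend on how the possibilities are described. We capture this as follows.

**Definition 2.** Let $\sigma$ assign a nonempty subset of $W$ to each member of a finite nonempty set $I$, and put $\sigma(J)=\bigcup_{j\in J}\sigma(j)$. The *substitution instance* $D^\sigma$ on $I$ is given by
$$D^\sigma(J)=\{i\in I:\sigma(i)\subseteq D(\sigma(J))\}.$$
A *logic* is a nonempty class of structures closed under substitution instances.

Substitution covers renaming worlds, *restricting* to a subset of them, and merging them. It also covers splitting a world into *clones*, as happens when an irrelevant atom is added to the language.

Let $\mathsf R$ be the class of rational structures and $\mathsf P$ the class of all structures. Let $\mathsf N$ be the class of *nested* structures, those whose values $D(X)$ are linearly ordered by inclusion. Writing $A\rhd B$ for acceptance of $(A\vee B)\Rightarrow\neg B$, nestedness has this syntactic form, for consistent sentences:

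- (Nest) If $A\rhd B$ and $A'\rhd B'$, then $A\rhd B'$ or $A'\rhd B$.

**Proposition 2.** *A structure is nested iff it satisfies (Nest). The classes $\mathsf R$, interval orders, $\mathsf N$ and $\mathsf P$ form a strictly increasing sequence of logics. There are infinitely many logics between $\mathsf N$ and $\mathsf P$.*

## 3 Conditional revision

We represent a consistent conditional $A\Rightarrow B$ by the pair $(V,F)$. Here $V\ne\varnothing$ is the set of $A\wedge B$-worlds and $F$ the set of $A\wedge\neg B$-worlds. A structure $D$ accepts the conditional iff $F\subseteq D(V)$. The material conditional is $K=W\setminus F$, and $X_K$ abbreviates $X\cap K$.

### 3.1 Least change under constraints

Let $D$ be the structure to be repaired, which we call the *prior*. A structure $E$ on the same worlds is *admissible* if it meets Chandler and Booth's constraints of Success and retainment:

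- (S) $F\subseteq E(V)$.
- (Ret1) If $X\subseteq K$, then $E(X)\cap K=D(X)\cap K$.

By Proposition 1, (Ret1) says that $c_E$ and $c_D$ agree on all antecedents that entail $A\supset B$. This is their syntactic version of the principle.

The statement $y\in D(X)$ expresses an elementary conditional belief: 'if $X$ or $y$, then not $y$'. Every conditional belief amounts to a conjunction of these. So we record the changes from $D$ to $E$ by
$$\Delta(D,E)=\{(X,y): y\text{ lies in exactly one of }D(X),E(X)\}.$$
A *weighted distance* assigns a positive weight to each pair $(X,y)$ and sums the weights over $\Delta(D,E)$.

**Definition 3.** An admissible $E^*\in\mathcal L$ is a *least change* in $\mathcal L$ if $\Delta(D,E^*)\subseteq\Delta(D,E)$ for every admissible $E\in\mathcal L$. A logic $\mathcal L$ has the *least-change property* if there is a least change in $\mathcal L$ for every $D\in\mathcal L$ and every $(V,F)$.

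**Proposition 3.** *Fix $D$ and $(V,F)$. There is a least change in $\mathcal L$ iff every weighted distance has a unique minimiser among the admissible members of $\mathcal L$. The least change is then that minimiser.*

The Kemeny distance counts the members of $\Delta(D,E)$ in which $X$ is a singleton. A TPO is determined by its values on singletons, so a least change in $\mathsf R$ is also the unique Kemeny-closest admissible TPO. For other kinds of order, even this weaker conclusion fails.

**Example 1.** I believe that my colleague is at home ($h$). Supposing that she is away, I have no view on whether she is in Leeds ($l$), Bath ($b$) or Paris ($p$). So my prior is $h\prec l\sim b\sim p$. I now learn that, if she is away, she is in England.

Here $V=\{l,b\}$ and $F=\{p\}$. There are three admissible partial orders, obtained by adding $l\prec p$, or $b\prec p$, or both. All three are semiorders. Only the last is a TPO, and the first two tie for closest.

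There is also a fourth admissible structure, in which $\{l,b\}$ dominates $p$ although neither world does so alone. It changes less than any of the three.

### 3.2 Three constructions of the posterior

Put $Z=K\setminus D(V)$. When $D$ is rational, $Z$ consists of the non-falsifying worlds that are at least as plausible as the best verifying ones. Chandler and Booth's repair is lexicographic revision by $Z$: it moves $Z$ below its complement and keeps both internal orderings.

**Definition 4.** For $D$ in $\mathsf R$, $\mathsf N$ and $\mathsf P$ respectively, put
$$D^{\mathsf R}(X)=\begin{cases}F\cup D(X_K)&\text{if }X\cap Z\neq\varnothing,\\ D(X)\setminus Z&\text{otherwise;}\end{cases}$$
$$D^{\mathsf N}(X)=\begin{cases}F\cup D(X_K)&\text{if }V\subseteq\mathrm{cl}(X_K)\text{ or }D(X_K)\cap Z\neq\varnothing,\\ D(X)\setminus Z&\text{otherwise;}\end{cases}$$
$$D^{\mathsf P}(X)=\begin{cases}F\cup D(X_K)&\text{if }V\subseteq\mathrm{cl}(X_K),\\ D(X)\cap\big(F\cup D(X_K\cup V)\big)&\text{otherwise.}\end{cases}$$

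The first construction restates theirs. The third amounts to applying theirs to every rational extension of the prior and keeping what the outcomes have in common.

**Proposition 4.** *(a) For rational $D$, $D^{\mathsf R}$ is the lexicographic revision of $D$ by $Z$. (b) For every $D$, the map $D^{\mathsf P}$ is a structure, and $D^{\mathsf P}(X)=\bigcap\{E^{\mathsf R}(X):D\subseteq E\in\mathsf R\}$.*

**Theorem 1.** *Let $\mathcal L$ be $\mathsf R$, $\mathsf N$ or $\mathsf P$. For every $D\in\mathcal L$ and every $(V,F)$, $D^{\mathcal L}$ is the least change in $\mathcal L$.*

In Example 1, both $D^{\mathsf N}$ and $D^{\mathsf P}$ give the fourth structure. They differ in general. Take four worlds $a,b,v,f$, with $a\prec b$ as the only comparison, and input $(\{v\},\{f\})$. Then $D^{\mathsf P}$ adds only $v\prec f$, while $D^{\mathsf N}$ also adds $a\prec f$.

Chandler and Booth's three further retainment principles carry over, as does their Doxastic Equivalence.

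**Proposition 5.** *In each of the three cases, $E=D^{\mathcal L}$ satisfies:*

- (Ret2) *If $X\subseteq F$, then $c_E(X)=c_D(X)$.*
- (Ret3) *If $c_D(X)\subseteq K$, then $c_E(X)\subseteq K$.*
- (Ret4) *If $c_D(X)\cap K\ne\varnothing$, then $c_E(X)\cap K\neq\varnothing$.*
- (DE) *If $c_D(W)\subseteq K$, then $c_E(W)=c_D(W)$.*

### 3.3 No further logics

Our main result is that Theorem 1 cannot be extended to any other logic.

**Theorem 2.** *A logic has the least-change property iff it is $\mathsf R$, $\mathsf N$ or $\mathsf P$.*

We do not assume that the logic is finitely axiomatisable, or that its repairs take any particular form. The reason for the collapse is that a least change must preserve, all at once, everything that some admissible rival preserves. This forces new structures into the logic. One non-rational structure brings in all of $\mathsf N$, and one non-nested structure brings in all of $\mathsf P$.

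In the two-step method, the repair is applied only to priors in which the material conditional is believed. One might hope that this restriction admits more logics. It does not, provided that the first step can be carried out within the logic.

Say that $\mathcal L$ *supports plain revision* if, for every $D\in\mathcal L$ and nonempty $K\subsetneq W$, some $E\in\mathcal L$ on $W$ believes $K$ and has the same restriction to $W\setminus K$ as $D$. This asks only for Success and the second postulate of Darwiche and Pearl (1997). Our three logics qualify, as one sees by applying Definition 4 to $(K,W\setminus K)$.

**Proposition 6.** *Suppose that a logic supports plain revision and has least changes whenever the prior believes the material conditional. Then it is $\mathsf R$, $\mathsf N$ or $\mathsf P$.*

### 3.4 The cost of iteration

A *base* for $D$ is a set of conditionals such that $D$ is the $\subseteq$-least structure accepting them all. In other words, it axiomatises $D$ in System P.

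**Theorem 3.** *Start with a TPO on $W$ and apply the least change in $\mathcal L$ for $t$ successive conditionals. Let worlds and sets of worlds be listed explicitly.*

- *(a) For $\mathsf R$ and $\mathsf N$, whether the result accepts a given conditional is decidable in polynomial time, and the result has a base of size at most $|W|+t$.*
- *(b) For $\mathsf P$, this decision problem is PSPACE-complete.*
- *(c) For $\mathsf P$ and each $n\geq1$, there is an instance with $|W|=3n+3$ and $t=2n+3$ whose result has no base of size less than $2^n$.*

*The lower bounds hold even if each material conditional is already believed when its conditional arrives.*

The lower bounds therefore apply to the full two-step method whenever its first step leaves the structure unchanged on inputs that are already believed. They do not stem from the difficulty of propositional reasoning, since $\lceil\log_2|W|\rceil$ atoms suffice to name the worlds.

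Theorems 2 and 3 together single out the nested logic. Unless P = PSPACE, it is the only logic other than $\mathsf R$ that has least changes and in which this iterated inference problem is tractable.

## 4 Related research

### 4.1 Chandler & Booth, Liberatore

The constraints, the two-step method and the operator $D^{\mathsf R}$ are due to Chandler and Booth (2020). The $\mathsf R$ case of our Theorem 1 is a mild strengthening of their Theorem 1 and Proposition 5, whose proofs already compare sets of conflicts by inclusion. Liberatore (2023) also studies a non-numerical form of minimal change for revision by conditionals. Both papers work within TPOs. Our contributions are the cases of $\mathsf N$ and $\mathsf P$, the proof that there are no others, and the bounds on iteration.

### 4.2 Rott, Booth & Varzinczak, Casini *et al*

Interval orders are used for contraction by Rott (2014), and for conditional inference and revision by factual sentences by Booth and Varzinczak (2021; 2026). Example 1 shows that they lack least changes for conditional inputs. By Theorem 2, $\mathsf N$ is the smallest logic containing them that has least changes.

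Casini and Meyer (2017) and Casini et al. (2018) develop AGM-style change for preferential conditional knowledge bases. They characterise families of operators, whereas our question is when Success and retainment determine a single closest outcome.

### 4.3 Choice theory

Describing preferential inference by dominance between propositions is standard (Friedman and Halpern 2001). The decomposition of a structure into linear orders is due to Aizerman and Malishevski (1981). Lemma 2 below is a variant of it, proved by the usual chain argument for convex geometries (Edelman and Jamison 1985).

(Nest) is the Ferrers condition for interval orders, imposed on propositions rather than worlds. A nested structure selects an initial segment of each set under one fixed ranking, and so is related to threshold models of choice (Frick 2016). We claim no novelty for the condition itself.

## 5 Concluding comments

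The uniqueness of Chandler and Booth's repair does not depend on Rational Monotony. In its weight-independent form, it survives in exactly two weaker logics of the kind defined here, and the nested one keeps iteration tractable.

Three questions remain. First, Theorem 2 concerns uniqueness under all weightings. We have not excluded that some other logic has unique minimisers for one particular distance. Second, we have considered only finite structures satisfying System P, which leaves cumulative logics and infinite languages open. Third, the lower bounds need some assumption about the first step, since a lexicographic first step makes the repair redundant. It would be useful to know exactly which first steps lead to PSPACE-hardness.

## Appendix

We begin with two general lemmas.

**Lemma 1.** *Let $D$ be a structure.*

- *(a) If $X\setminus D(X)\subseteq Y\subseteq\mathrm{cl}(X)$, then $D(Y)=D(X)$.*
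- *(b) If $Y\subseteq \mathrm{cl}(X)$, then $D(Y)\subseteq D(X)$.*
- *(c) If $Y\subseteq D(X\cup Y)$, then $D(X\cup Y)=D(X)$. In particular, whether $y\in D(X)$ does not depend on whether $y\in X$.*
- *(d) The relation given by $x\prec_D y$ iff $y\in D(\{x\})$ is a strict partial order. If it is linear on $S$, then the restriction of $D$ to $S$ is that linear order.*

**Proof.** By (D1), $\mathrm{cl}(X)\setminus D(\mathrm{cl}(X))\subseteq X$. So $D(\mathrm{cl}(X))=D(X)$, by (D2) and (D1). This gives (a) and (b). For (c), apply (a) to $X\cup Y$ and its subset $X$.

For (d), irreflexivity follows from (c) and (D0), and transitivity from (b). If $x$ is the least member of $X\subseteq S$, then $X\subseteq\mathrm{cl}(\{x\})$, so $D(X)=D(\{x\})$. ∎

**Lemma 2.** *If $y\notin D(X)$ and $Y\subseteq X\setminus\{y\}$, then some linear order $L\supseteq D$ has $y\notin L(X)$ and $\mathrm{cl}_L(Y)=\mathrm{cl}_D(Y)$. In particular, $D$ is the pointwise intersection of the linear orders containing it.*

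**Proof.** Call $S$ *closed* if $D(S)\subseteq S$. Let $T=\mathrm{cl}_D(X\cup\{y\})$. By Lemma 1, $y\notin D(T)$, so
$$\varnothing\subseteq\mathrm{cl}_D(Y)\subseteq T\setminus\{y\}\subset T\subseteq W$$
is a chain of closed sets. Extend it to a maximal such chain.

Let $S\subset U$ be consecutive members. Some $x\in U\setminus S$ lies outside $D(U)$, since otherwise Lemma 1(c) gives $U\setminus S\subseteq D(U)=D(S)\subseteq S$. Then $U\setminus\{x\}$ is closed. So it equals $S$, and $D(U)\subseteq S$.

The chain therefore consists of the final segments of a linear order $L$. If a nonempty set $X'$ has $L$-least member $x$, and $U$ is the final segment starting at $x$, then $D(X')\subseteq D(U)\subseteq U\setminus\{x\}=L(X')$. Thus $D\subseteq L$.

Since $y$ is least in $T\supseteq X$, we have $y\notin L(X)$. Since $\mathrm{cl}_D(Y)$ is a final segment containing $Y$, it contains $\mathrm{cl}_L(Y)$. The reverse inclusion follows from $D\subseteq L$. ∎

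### Proof of Proposition 1

Define $D$ from $c$. The first two conditions on $c$ give (D0) and (D1), and clearly $X\setminus D(X)=c(X)$. For (D2), let $y\in D(X)$. Two uses of the third condition give $c(X\cup\{y\})=c(X)$ and then $c(c(X)\cup\{y\})=c(X\cup\{y\})$. So $y\in D(c(X))$. The other inclusion is (D1).

Conversely, let $D$ be a structure. If $c_D(X)=\varnothing$, then $X\subseteq D(X)=D(\varnothing)=\varnothing$. The second condition follows from (D1) and the third from Lemma 1(a). Lemma 1(c) shows that $D$ is recovered from $c_D$. ∎

### Proof of Proposition 2

By Lemma 1(c), $A\rhd B$ iff $B\subseteq D(A)$. So (Nest) fails exactly when two values of $D$ are incomparable.

Each $D^\sigma$ satisfies (D0) and (D1). If $J'=J\setminus D^\sigma(J)$, then $\sigma(J)\setminus D(\sigma(J))\subseteq\sigma(J')\subseteq\sigma(J)$, so Lemma 1(a) gives (D2). Hence $\mathsf P$ is a logic.

An interval order has the form $D(X)=\{y:\ell(y)>\min_{x\in X}u(x)\}$ for real functions $\ell\le u$. TPOs are the case $\ell=u$. Taking the minima of $\ell$ and $u$ over each $\sigma(i)$ represents $D^\sigma$ in the same way. So both classes are logics contained in $\mathsf N$. Example 1 shows that the first two inclusions are strict.

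Finally, $D^\sigma(J)$ is a monotone function of $D(\sigma(J))$. So, for each $k\ge1$, the structures with no $k+1$ pairwise incomparable values form a logic. For $k=1$ this is $\mathsf N$. Every structure lies in one of these logics, and the disjoint union of $k+1$ two-element chains lies outside the $k$th. Hence infinitely many of them are distinct. ∎

### Proof of Proposition 3

The set $\Delta(D,E)$ determines $E$. So a least change is strictly closer than every rival under every weighting.

Conversely, suppose that every weighting has a unique minimiser. For each of the finitely many candidates, the weightings under which it is the unique minimiser form an open set. These sets partition the positive orthant, which is connected. So a single candidate $E^*$ always wins. If some pair lay in $\Delta(D,E^*)\setminus\Delta(D,E)$ for a rival $E$, a large enough weight on that pair would make $E$ closer. ∎

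### Proof of Proposition 4

(a) The set $Z$ is an initial segment of $K$. If $X$ meets $Z$, its best members after lexicographic revision are the best members of $X_K$. They dominate $F$ and the same members of $K$ as before. If $X$ misses $Z$, it dominates nothing in $Z$, and the same worlds outside $Z$ as before.

(b) If $V\subseteq\mathrm{cl}(X_K)$, then $D(X_K\cup V)=D(X_K)\subseteq D(X)$. So the definition of $D^{\mathsf P}$ can be restated as follows:

- (P1) For $y\in F$: $y\in D^{\mathsf P}(X)$ iff $y\in D(X)$ or $V\subseteq\mathrm{cl}_D(X_K)$.
- (P2) For $y\in K$: $y\in D^{\mathsf P}(X)$ iff $y\in D(X)$ and $y\in D(X_K\cup V)$.

In particular, $D\subseteq E$ implies $D^{\mathsf P}\subseteq E^{\mathsf P}$.

Next let $E$ be rational, with $Z=K\setminus E(V)$. We claim that $E^{\mathsf P}\subseteq E^{\mathsf R}$, with equality if $E$ is linear.

- If $X$ misses $Z$, then the best members of $V$ lie strictly below all of $X_K$. So $V\not\subseteq\mathrm{cl}_E(X_K)$ and $E(X_K\cup V)=E(V)$. Both maps give $E(X)\setminus Z$.
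- If $X$ meets $Z$, then $E(X_K\cup V)=E(X_K)$, so $E^{\mathsf P}(X)\subseteq F\cup E(X_K)=E^{\mathsf R}(X)$. If $E$ is linear, then also $V\subseteq\mathrm{cl}_E(X_K)$, which gives equality.

It follows that $D^{\mathsf P}$ is contained in the stated intersection.

Conversely, let $y\notin D^{\mathsf P}(X)$. If $y\in K$, apply Lemma 2, with $Y=\varnothing$, to whichever of $X$ and $X_K\cup V$ fails to dominate $y$. If $y\in F$, apply it to $X$ with $Y=X_K$. By (P2) or (P1) respectively, we obtain a linear $L\supseteq D$ with $y\notin L^{\mathsf P}(X)=L^{\mathsf R}(X)$.

Lastly, a pointwise intersection $G$ of a nonempty family of structures $G_i$ is a structure. (D0) and (D1) are clear. (D2) follows from Lemma 1(a), since $X\setminus G_i(X)\subseteq X\setminus G(X)\subseteq X$ for each $i$. ∎

### Proof of Theorem 1

We first record what the constraints force.

**Lemma 3.** *Let $E$ be admissible.*

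- *(a) $D(X_K)\cap K\subseteq E(X)\cap K\subseteq D(X_K\cup V)$.*
- *(b) If $V\subseteq\mathrm{cl}_D(X_K)$, then $F\subseteq E(X)$.*
- *(c) If $F\subseteq E(X)$, then $E(X)=F\cup D(X_K)$.*
- *(d) If $E$ is nested and $E(X)$ meets $Z$, then $F\subseteq E(X)$.*

**Proof.** (a) The first inclusion follows from (Ret1) and (D1). By (S), $X\subseteq\mathrm{cl}_E(X_K\cup V)$. So Lemma 1(b) and (Ret1) give the second.

(b) By (Ret1), $V\subseteq\mathrm{cl}_E(X_K)$. Hence $F\subseteq E(V)\subseteq E(X_K)\subseteq E(X)$.

(c) Lemma 1(c) gives $E(X)=E(X_K)$, and (Ret1) fixes the part of this set that lies in $K$.

(d) By (Ret1), $E(V)$ misses $Z$. So $E(X)\not\subseteq E(V)$, and nestedness gives $F\subseteq E(V)\subseteq E(X)$. ∎

**The case of $\mathsf P$.** By Proposition 4, $D^{\mathsf P}$ is a structure. It satisfies (S) by (P1) and (Ret1) by (P2).

It differs from $D$ in just two ways. It adds members of $F$ to $D(X)$ when $V\subseteq\mathrm{cl}(X_K)$, and it removes members of $K$ that lie outside $D(X_K\cup V)$. By Lemma 3(b) and (a), every admissible structure makes these changes too.

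**The case of $\mathsf N$.** Call $X$ *settled* if it falls under the first clause of the definition of $D^{\mathsf N}$. By Lemma 1(a), this depends only on $\mathrm{cl}(X_K)$. Supersets of settled sets are settled, $V$ is settled, and $\varnothing$ is not.

If $X$ is settled, then $D(V)\subseteq D(X_K)$, either by Lemma 1(b) or by nestedness. So the values of $D^{\mathsf N}$ on settled sets contain $F\cup D(V)=W\setminus Z$. Its other values are contained in $W\setminus Z$. Within each clause, the values are monotone in $X$ and linearly ordered. Hence $D^{\mathsf N}$ satisfies (D0), (D1) and nestedness.

For (D2), let $Y=X\setminus D^{\mathsf N}(X)$.

- If $X$ is settled, then $Y=X_K\setminus D(X_K)$. This set has the same $D$-value and closure as $X_K$, so it is settled.
- If $X$ is not settled, then neither is $Y$, and $D(Y)=D(X)$ by Lemma 1(a).

In both cases $D^{\mathsf N}(Y)=D^{\mathsf N}(X)$.

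(S) holds because $V$ is settled. (Ret1) is immediate for settled $X\subseteq K$. For unsettled $X\subseteq K$, it holds because $D(X)$ misses $Z$.

Now let $E$ be nested and admissible. If $X$ is settled, then $F\subseteq E(X)$, by Lemma 3(b) or by Lemma 3(a) and (d). So $E(X)=D^{\mathsf N}(X)$, by Lemma 3(c).

If $X$ is not settled, then $D(X_K)$ misses $Z$. By Lemma 3(d) and (c), so does $E(X)$. The only change that $D^{\mathsf N}$ makes at $X$ is to remove $Z$, so $E$ makes it too.

**The case of $\mathsf R$.** Lexicographic revision by $Z$ yields a TPO. It preserves the order on $K$ and puts the best members of $V$ below $F$, so it is admissible.

Let $E$ be rational and admissible. If $x\in X\cap Z$, then $x\notin E(V)$, so $x$ is at least as plausible in $E$ as every member of $V$. Thus $F\subseteq E(V)\subseteq E(X)$, and Lemma 3(c) gives $E(X)=D^{\mathsf R}(X)$.

If $X$ misses $Z$, then so does $D(X_K)$, since $Z$ is an initial segment of $K$. As in the nested case, $E(X)$ misses $Z$. ∎

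### Proof of Proposition 5

In every clause of Definition 4, $D(X)\cap F\subseteq E(X)$ and $E(X)\cap K\subseteq D(X)$. This gives (Ret3) and (Ret4).

A set $X\subseteq F$ falls under the second clause, where $E(X)\cap F=D(X)\cap F$. This gives (Ret2).

The set $W$ falls under the first clause, so $c_E(W)=c_D(K)$. This equals $c_D(W)$ when $c_D(W)\subseteq K$. ∎

### Proof of Theorem 2

One direction is Theorem 1. For the other, fix a logic $\mathcal L$ with the least-change property.

We write $C_h$ for the $h$-element chain and $+$ for disjoint union of partial orders. The *flat* structure is the one whose values are all empty. We write $U_{V,F}$ for the structure whose value at $X$ is $F$ if $V\subseteq X$, and $\varnothing$ otherwise. This is $D^{\mathsf P}$ for flat $D$.

The following lemma is our means of forcing structures into $\mathcal L$.

**Lemma 4.** *Let $D\in\mathcal L$ and fix $(V,F)$. Suppose that, for each pair $(X,y)$ on which $D$ and $D^{\mathsf P}$ agree, some admissible member of $\mathcal L$ (a 'witness') agrees with them on that pair. Then $D^{\mathsf P}\in\mathcal L$.*

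**Proof.** Let $E^*$ be the least change in $\mathcal L$. Theorem 1 gives $\Delta(D,D^{\mathsf P})\subseteq\Delta(D,E^*)$. The witnesses give the reverse inclusion. So $E^*=D^{\mathsf P}$. ∎

**Lemma 5.** $\mathsf R\subseteq\mathcal L$.

**Proof.** By restriction, $C_1\in\mathcal L$. Suppose that $C_h\in\mathcal L$, with top $a$. Add a clone $b$ of $a$, and take any member of $\mathcal L$ admissible for $(\{a\},\{b\})$. By (Ret1), (S) and Lemma 1(d), it is $C_{h+1}$. Every TPO is obtained from a chain by cloning. ∎

**Lemma 6.** *If $\mathcal L\neq\mathsf R$, then $\mathcal L$ contains every $U_{V,F}$, on every set of worlds.*

**Proof.** We first show that $C_2+C_1\in\mathcal L$. Take $D\in\mathcal L\setminus\mathsf R$. If $D$ is a partial order, then it has $C_2+C_1$ as a restriction, since it is not a TPO.

Otherwise, some world $y$ is dominated by a set but by no single member of it. Take a minimal subset $X$ of that set with $y\in D(X)$. Then $|X|\ge2$. By minimality, Lemma 1(c) and (D2), we have $y\notin X$ and $X\cap D(X)=\varnothing$. Also $D(X\cup\{y\})=D(X)$.

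Split $X$ into nonempty parts $X_1,X_2$. The substitution $a\mapsto X_1$, $b\mapsto X_2$, $e\mapsto\{y\}$ yields $U_{\{a,b\},\{e\}}$ on $\{a,b,e\}$.

Now take the flat prior on $\{v_1,v_2,n,f\}$, with $V=\{v_1,v_2\}$ and $F=\{f\}$. For $i=1,2$, let $E_i$ be the instance of $U_{\{a,b\},\{e\}}$ that sends $v_i$ to $\{a\}$, $f$ to $\{e\}$ and the other two worlds to $\{b\}$. Each $E_i$ is admissible and dominates no world other than $f$. Moreover, $E_i(Y)=\varnothing$ whenever $v_i\notin Y$.

By Lemma 4, $U_{V,F}\in\mathcal L$ on these four worlds. Merging $v_1$ and $v_2$ gives $C_2+C_1$.

Finally, take the flat prior on any set of worlds, and any $(V,F)$. For each $v\in V$, the structure $U_{\{v\},F}$ is an admissible instance of $C_2+C_1$. It dominates nothing in $K$, and its value is empty on sets that omit $v$. By Lemma 4, $U_{V,F}\in\mathcal L$. ∎

**Lemma 7.** *Suppose that $\mathcal L\neq\mathsf R$, $D\in\mathcal L$ and $D(K)\cap K=\varnothing$. Then $D^{\mathsf P}\in\mathcal L$. Its value at $X$ is $F$ if $V\subseteq X$, and $D(X)\cap F$ otherwise.*

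**Proof.** The description of $D^{\mathsf P}$ follows from (P1) and (P2). We apply Lemma 4.

If $y\notin D^{\mathsf P}(X)$, use the witness $U_{V,F}$. It is admissible and contained in $D^{\mathsf P}$.

If $y\in D^{\mathsf P}(X)$, then $y\in F$ and $X\setminus\{y\}\ne\varnothing$. Use the TPO whose successive levels are $K$, $F\setminus\{y\}$ (if nonempty) and $\{y\}$. ∎

**Lemma 8.** *If $\mathcal L\neq\mathsf R$, then $\mathsf N\subseteq\mathcal L$.*

**Proof.** Let $D$ be nested. List the sets $V$ with $V\cap D(V)=\varnothing\neq D(V)$ as $V_1,\dots,V_m$. By nestedness, we can choose the order so that the sets $F_i=D(V_i)$ satisfy $F_1\subseteq\dots\subseteq F_m$. Put
$$D_i(X)=\bigcup\{F_j:j\le i,\ V_j\subseteq X\}.$$

The structure $D_0$ is flat, so it lies in $\mathcal L$. Suppose that $D_{i-1}\in\mathcal L$. All its values lie in $F_i$, so Lemma 7 applies to the input $(V_i,F_i)$. The result is $D_i$.

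Hence $D_m\in\mathcal L$. We have $D_m\subseteq D$ by (D1). Conversely, if $D(X)\neq\varnothing$, then $X\setminus D(X)$ is on the list by (D2), so $D(X)\subseteq D_m(X)$. ∎

**Lemma 9.** *If $\mathcal L\not\subseteq\mathsf N$, then $C_2+C_2\in\mathcal L$.*

**Proof.** Take $D\in\mathcal L$ with $y_1\in D(X_1)\setminus D(X_2)$ and $y_2\in D(X_2)\setminus D(X_1)$. Let $G$ be the instance given by $a_i\mapsto X_i$ and $b_i\mapsto\{y_i\}$.

Since $b_2\in G(\{a_2\})$, we have $G(\{a_2,b_2\})=G(\{a_2\})$, and this set omits $b_1$. By Lemma 1(c) and (D1), $b_1\in G(J)$ iff $a_1\in J$.

Suppose that some set dominated $a_1$. Then the set of all four worlds would dominate $a_1$, $b_1$ and $b_2$. Lemma 1(c) would give $b_1\in G(\{a_2\})$, which is false. So $a_1$ is never dominated.

The same holds with the indices exchanged, so $G=C_2+C_2$. ∎

The next lemma adds a chain to a partial order. We first attach the chain without controlling how the old worlds act on it. A further revision then removes that influence.

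**Lemma 10.** *Suppose that $\mathsf N\subseteq\mathcal L$ and $C_h+C_2\in\mathcal L$. If $M\in\mathcal L$ is a partial order, then $M+C_h\in\mathcal L$.*

**Proof.** Let $S$ be the domain of $M$. Call a world $a$ *idle* in $G$ if $G(X\cup\{a\})=G(X)$ for all $X$.

*Step 1: attaching the chain.* For $1\le i\le h$, we construct $G_i\in\mathcal L$ on $W_i=S\cup\{a_1,\dots,a_i\}$ such that

1. $G_i(X)\cap S=M(X\cap S)$ for all $X$;
2. $a_1\prec_{G_i}\dots\prec_{G_i}a_i$;
3. $a_i$ is idle in $G_i$.

A maximal element of $M$ is idle. To obtain $G_1$, add a clone $a_1$ of such an element.

Given $G_i$, add a clone $a_{i+1}$ of $a_i$. Let $G_{i+1}\in\mathcal L$ be admissible for this prior and the input $(\{a_i\},\{a_{i+1}\})$. Since $a_i$ is idle, the two bounds in Lemma 3(a) coincide on $W_i$, and so
$$G_{i+1}(X)\cap W_i=G_i(X\cap W_i).$$
This gives (1). Together with (S) it gives (2), and together with Lemma 1(c) it gives (3).

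*Step 2: adding an isolated world.* Add two clones $u,v$ of $a_h$ to $G_h$. They are idle, so $\{u,v\}$ dominates nothing. Apply Lemma 7 with input $(\{u\},W_h)$, and then delete $u$. The result is a structure $G\in\mathcal L$ on $W_h\cup\{v\}$ with
$$G(X)=G_h(X\setminus\{v\}).$$

*Step 3: detaching the chain.* Take the prior $G$ and the input $(\{v\},S)$, so that $K=\{a_1,\dots,a_h,v\}$. By (2) and Lemma 1(d), the restriction of $G$ to $K$ is $C_h+C_1$, with $v$ isolated.

The world $v$ is idle and never dominated. So (P1), (P2) and (1) give:

- for $y\in K$: $y\in G^{\mathsf P}(X)$ iff $y\in G(X_K)$;
- for $y\in S$: $y\in G^{\mathsf P}(X)$ iff $v\in X$ or $y\in M(X\cap S)$.

Thus $G^{\mathsf P}$ is the disjoint union of $C_h$ and the order obtained by placing $v$ below $M$. We supply witnesses for Lemma 4.

Suppose that $y\in K$ or $y\notin G^{\mathsf P}(X)$. Use the disjoint union of $C_h$ and the order that places $v$ below the antichain $S$. This is an instance of $C_h+C_2$.

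Suppose instead that $y\in S\cap G^{\mathsf P}(X)$, so that $X\setminus\{y\}\neq\varnothing$. Use the order that keeps $C_h+C_1$ on $K$, places the antichain $S\setminus\{y\}$ above all of $K$, and places $y$ on top. Its values are among $\varnothing$, $\{y\}$, and the unions of $S$ with a final segment of $C_h$. So it is nested, and lies in $\mathcal L$.

Both witnesses are admissible and agree with $G^{\mathsf P}$ on the pair in question. Hence $G^{\mathsf P}\in\mathcal L$. Deleting $v$ leaves $M+C_h$. ∎

We can now finish the proof of the theorem. Suppose that $\mathcal L$ is neither $\mathsf R$ nor $\mathsf N$. By Lemmas 8 and 9, it contains $\mathsf N$ and $C_2+C_2$.

Lemma 10, with $M=C_k$ and $h=2$, gives $C_k+C_2\in\mathcal L$ for every $k$. So the lemma applies for every $h$, and $\mathcal L$ contains every finite disjoint union of chains.

Let $D$ be any structure. By Lemma 2, it is the intersection of linear orders $L_1,\dots,L_r$. Form their disjoint union, and let $\sigma(w)$ consist of the $r$ copies of $w$. Then $\sigma(X)$ dominates all of $\sigma(y)$ iff $y\in L_j(X)$ for every $j$, that is, iff $y\in D(X)$. So $D\in\mathcal L$, and $\mathcal L=\mathsf P$. ∎

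### Proof of Proposition 6

For $D$ on $W$, let $D^+$ result from adding a new bottom world $o$. That is, $D^+(X)=W$ if $o\in X$, and $D^+(X)=D(X)$ otherwise.

If $D\in\mathcal L$, then $D^+\in\mathcal L$. To see this, add $o$ as a clone of any world and perform a plain revision by $\{o\}$. The result $E$ restricts to $D$ on $W$. It also has $E(W\cup\{o\})=W$, and hence $E(\{o\})=W$ by (D2). So $E=D^+$.

Now take any $D\in\mathcal L$ and any $(V,F)$ on $W$. The prior $D^+$ believes the material conditional, since $o\notin F$. So it has a least change $E^*$ in $\mathcal L$. The restriction of $E^*$ to $W$ lies in $\mathcal L$ and is admissible for $D$.

If $E\in\mathcal L$ is admissible for $D$, then $E^+\in\mathcal L$ is admissible for $D^+$. Thus $\Delta(D^+,E^*)\subseteq\Delta(D^+,E^+)$. Considering only the pairs that avoid $o$, we see that the restriction of $E^*$ is a least change for $D$. Theorem 2 now applies. ∎

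### Proof of Theorem 3

**(a)** Say that a family $\mathcal G$ of nonempty sets *generates* $D$ if
$$D(X)=\bigcup\{D(G):G\in\mathcal G,\ G\subseteq X\}\quad\text{for all }X.$$
The conditionals $(G\setminus D(G),D(G))$, for $G\in\mathcal G$, then form a base. The singletons generate any TPO. Together with Proposition 4(a), this deals with $\mathsf R$.

Suppose that $\mathcal G$ generates a nested $D$. We claim that $\mathcal G\cup\{G_0\}$ generates $D^{\mathsf N}$, where $G_0=V\setminus D(V)=V\cap Z$.

By nestedness, if $D(Y)\ne\varnothing$, then $D(Y)=D(G)$ for a single $G\in\mathcal G$ with $G\subseteq Y$. Given $X$ with $D^{\mathsf N}(X)\neq\varnothing$, we find a generator inside $X$ whose new value contains $D^{\mathsf N}(X)$.

- If $D(X_K)$ meets $Z$, take $G\subseteq X_K$ with $D(G)=D(X_K)$. It is settled and has the same new value as $X$.
- If $X$ is settled but $D(X_K)$ misses $Z$, then $V\subseteq\mathrm{cl}(X_K)$, and so $G_0\subseteq X$. The set $G_0$ is settled, and $D^{\mathsf N}(X)\subseteq W\setminus Z=D^{\mathsf N}(G_0)$.
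- If $X$ is not settled, take $G\subseteq X$ with $D(G)=D(X)$. It is not settled either, and has the same new value as $X$.

This proves the claim. We can therefore maintain a table of at most $|W|+t$ generators and their values. The table evaluates the current structure in polynomial time, and Definition 4 updates it with polynomially many evaluations.

**(b)** By (P1) and (P2), a query at one stage reduces to at most $|W|+1$ queries at the previous stage. Depth-first evaluation has depth $t$ and uses polynomial space.

For both lower bounds, the initial TPO has one world $o$ at the bottom and all other worlds tied. No input will mention $o$. By (P1) and (P2), $o$ continues to dominate all other worlds, so every material conditional is believed on arrival.

From now on we consider only sets that avoid $o$. The recursion (P1)–(P2) stays among such sets, and the initial structure is flat on them. By (P2), they do not dominate any world that has not yet occurred in an $F$.

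We reduce from the truth of quantified Boolean formulas, which is PSPACE-complete (Stockmeyer and Meyer 1973). As PSPACE is closed under complement, we may take the formula to be $Q_1x_1\dots Q_nx_n\,\psi$, with $\psi$ a disjunction of nonempty conjunctions of literals.

Let $\Lambda$ contain a world for each literal: $p_i$ for $x_i$ and $\bar p_i$ for $\neg x_i$. For an assignment $\alpha$ to $x_1,\dots,x_i$, let $X_\alpha$ contain the literals made true by $\alpha$ and both literals of each later variable. For $i=n,\dots,0$ in turn, we obtain a structure $D$ and a goal world $g\notin\Lambda$ such that, for all such $\alpha$,
$$g\in D(X_\alpha)\quad\text{iff}\quad Q_{i+1}x_{i+1}\dots Q_nx_n\,\psi\text{ is true under }\alpha.\tag{$*_i$}$$

*The matrix.* Take a new world $g$. For each conjunction $T\subseteq\Lambda$ of $\psi$, revise by $(T,\{g\})$. No literal is dominated so far. By (P1), a set $X\subseteq\Lambda$ then dominates $g$ iff it contains one of the sets $T$. This gives $(*_n)$.

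Now assume $(*_i)$. Write $p,\bar p$ for $p_i,\bar p_i$, and write $Y-p$ for $Y\setminus\{p\}$. Let $X=X_\alpha$, where $\alpha$ assigns $x_1,\dots,x_{i-1}$. The two extensions of $\alpha$ correspond to $X-p$ and $X-\bar p$.

*A universal quantifier.* Revise by $(\{p\},\{\bar p\})$ to get $D_1$, and then by $(\{\bar p\},\{p\})$ to get $D_2$. By (P2), $g\in D_2(X)$ iff $g\in D_1(X)\cap D_1(X-p)$. By (P2) again and (D1),
$$g\in D_2(X)\quad\text{iff}\quad g\in D(X-p)\text{ and }g\in D(X-\bar p).$$
This gives $(*_{i-1})$.

*An existential quantifier.* Take new worlds $z,g'$ and make three revisions. The following statements hold for every $Y\subseteq\Lambda$, by (P1) and (P2).

1. Revise by $(\{g\},\{z\})$ to get $D_1$. Each of $g\in D_1(Y)$ and $z\in D_1(Y)$ is equivalent to $g\in D(Y)$. Also $z\in D_1(\{g\})$.
2. Revise by $(\{g\},\{g',\bar p\})$ to get $D_2$. Then $g'\in D_2(Y)$ iff $g\in D(Y-\bar p)$. Since $z\in D_1(\{g\})$, the second condition in (P2) always holds for $z$. So $z\in D_2(Y)$ iff $g\in D(Y)$.
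3. Revise by $(\{z\},\{g',p\})$ to get $D_3$. Then $g'\in D_3(Y)$ iff $g'\in D_2(Y)$ or $z\in D_2(Y-p)$.

Hence
$$g'\in D_3(X)\quad\text{iff}\quad g\in D(X-\bar p)\text{ or }g\in D(X-p).$$
This gives $(*_{i-1})$, with goal $g'$.

By $(*_0)$, the formula is true iff the final structure accepts $(\Lambda,\{g\})$, where $g$ is the final goal. The numbers of worlds and revisions are linear in the size of the formula.

**(c)** Use the worlds $o$, $\Lambda$, $q_1,\dots,q_n$, $s$ and $g$. Revise by $(\{p_i\},\{q_i\})$ and $(\{\bar p_i\},\{q_i\})$ for each $i$. Then revise by $(\{q_1,\dots,q_n\},\{g\})$ and by $(\{s\},\{g\})$.

At each of these steps the falsifying world is idle. So the step merely adds that world to $D(X)$ when $V\subseteq\mathrm{cl}(X)$. In the resulting structure, $\{s\}$ dominates just $g$. A set $X\subseteq\Lambda$ dominates the $q_i$ for which it meets $\{p_i,\bar p_i\}$, dominates $g$ iff it meets all these pairs, and dominates nothing else.

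Finally, revise by $(\{s\},\Lambda)$ and call the result $H$. For $X\subseteq\Lambda$, Definition 4 gives $H(X)=\{g\}$ if $X$ meets every pair, and $H(X)=\varnothing$ otherwise.

Fix one of the $2^n$ sets $X\subseteq\Lambda$ with exactly one member of each pair. By Lemma 1(c), $H$ has value $\{g\}$ on $X$ and on $X\cup\{g\}$, and is empty on all other subsets of $X\cup\{g\}$. Let $H'$ agree with $H$, except that it is empty on these two sets as well.

Clearly $H'$ satisfies (D0) and (D1), and it satisfies (D2) at the two altered sets. For any other $Y$, the set $Y\setminus H(Y)$ is not an altered set. If it were, then $H(Y)=\{g\}$, and $Y$ would be an altered set itself. So (D2) holds everywhere, and $H'$ is a structure strictly contained in $H$.

Now $H'$ accepts every conditional $(V,F)$ that $H$ accepts, unless $V=X$. (If $V=X\cup\{g\}$, then $F$ must be empty.) Every base for $H$ must therefore contain a conditional with $V=X$. This holds for each of the $2^n$ choices of $X$. ∎
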